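# A Sharp Community Size Threshold for Fair and Efficient Battery Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha, Kulkarni and Nair showed that fair operation of a shared battery can multiply the loss of load by an arbitrarily large factor, even if every user is net generative. We determine how far this conflict extends among net generative users. First, we give a number $\Gamma$, computed from the distribution of net generation in a single slot, such that the price of fairness is bounded over all battery sizes and background Markov chains if $\Gamma>0$, and is unbounded if $\Gamma<0$. Next, we consider users who are independent within a slot, with net generation normalized to $[-1,1]$, drifts at least $\delta$ and mean demands at least $\kappa$. As $\delta\to0$, with $\kappa$ bounded away from $1/2$, the worst-case price of fairness drops from infinity to exactly one at
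$$(1+o(1))\max\left\{\frac{\beta_\kappa^2}{\delta^2},\ \frac1{2\pi\delta\kappa}\right\}$$
users, where $\beta_\kappa$ solves an explicit equation. If also $\kappa\to0$, this size is needed for a price of one even when net generation is independent across both users and time.

**Index Terms.** Battery sharing, price of fairness, resource pooling, threshold phenomena.

## I. Introduction

A community that shares a battery must decide whose surplus to refuse when the battery fills, and whose demand to deny when it empties. These decisions determine whether some members end up subsidizing others. Chadha, Kulkarni and Nair [1] call a policy *fair* if no user withdraws more than she deposits in the long run. Their *price of fairness* (PoF) compares the least loss of load under a fair policy with the least loss of load under any policy.

A high price is to be expected when some user consumes more than she generates. The surprise in [1] is that the price can be arbitrarily high when every user has a surplus on average. This is shown with two users [1, Lemma 4.2], and the numerical evidence concerns a handful of users. One would like to know which communities are exposed to the conflict, and how large they can be.

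We first fix the distribution of net generation in one slot, and let the battery size and the correlation over time vary. For net generative users, the sign of one number $\Gamma$ decides whether the PoF stays bounded, except on the boundary $\Gamma=0$ (Theorem 4.1).

We then take users who are independent within a slot. We normalize their net generation to $[-1,1]$ and assume drifts at least $\delta$ and mean demands at least $\kappa$. An explicit number of users, of order $\delta^{-2}\ln(1/\kappa)+1/(\delta\kappa)$, guarantees a policy that is both *exactly* fair and *exactly* efficient (Theorem 5.1). This holds for every battery size, however slowly the generation process mixes.

Our main result identifies the critical size, including its leading constant, as $\delta\to0$ with $\kappa$ bounded away from $1/2$ (Theorem 5.2). Slightly above it, the PoF is always one. For every size from two users to slightly below it, the supremum of the PoF is infinite.

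This infinite supremum comes from a slowly changing regime that couples the users across time. When $\delta$ and $\kappa$ are both small, we give a second example that needs no coupling (Theorem 5.3). With a fraction $1-\varepsilon$ of the critical number of users, independent across users and time, no greedy policy is fair at any battery size. At bounded battery sizes, its PoF is at least $\exp(\kappa^{-\varepsilon}/4)$.

### Literature Survey

The model and both measures of the tradeoff come from [1], which computes the optimal fairness of efficient policies by a linear program over occupation measures. Deulkar, Nair and Kulkarni [2] study how the decay rate of the loss of load probability scales with the number of independent users, without a fairness constraint. Deulkar and Nair [3] study Pareto-optimal sharing between two generators with their own batteries. Onyeze et al. [4] find a phase transition between envy and inefficiency in a finite store. Their notion of envy compares allocations across rounds.

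The closest results in spirit concern pooled inventory with individual service targets. Zhong et al. [5] characterize feasible fill rates, and show that the safety stock for i.i.d. demands does not grow with the number of customers. Jiang, Wang and Zhang [6] treat more general targets. These models allocate a fixed capacity, whereas here the users supply the resource and storage links successive slots.

Several of our tools are classical. Proposition 3.1 adapts the priority list argument of [5], [6], which goes back to Edmonds [7]. The variational form of $\Gamma$ resembles the formula for conditional value-at-risk [8]. Slow regimes are a known obstacle to buffering [9]. We also use inequalities of Hoeffding [10] and Scarf [11]. To our knowledge, the boundedness test, the threshold and the matching examples are new.

## II. Model and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A standard normal variable is denoted by $V$, its density by $\varphi$ and its upper tail by $Q$. Let
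$$L(x)=\mathbb E(V-x)^+=\varphi(x)-xQ(x).$$

### B. Model

There are $n\ge2$ users. Their net generation $X(t)\in\mathbb Z^n$ is a function of a finite irreducible *background chain* $Y(t)$ with positive self-transition probabilities. This is the model of [1] in the form given in its first footnote. We call the stationary distribution $\nu$ of $X(t)$ the *one-slot law*. Every $X_i$ takes both signs. Throughout, every user is net generative, that is, $\Delta_i:=\mathbb E_\nu X_i>0$. Put $\Delta=\sum_i\Delta_i$.

The battery has integer capacity $b\ge1$ and occupancy $B(t)$. In each slot the operator picks integers $A_i(t)$ between $0$ and $X_i(t)$ such that
$$B(t+1)=B(t)+\sum_iA_i(t)\in[0,b].$$
Policies may be randomized and history dependent. As in [1], the long-run averages below are required to exist.

For a coalition $T\subseteq[n]$, the letter $U$ always denotes its complement. The surplus, demand and net generation of a coalition are
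$$G_T=\sum_{i\in T}X_i^+,\qquad H_T=\sum_{i\in T}X_i^-,\qquad Z_T=G_T-H_T.$$
We set $Z=Z_{[n]}$ and $h_T=\mathbb E_\nu H_T$.

### C. Efficiency and Fairness

The loss of load rate (LLR) is the long-run expected demand denied per slot. The net contribution $C_i$ is the long-run average of $\mathbb EA_i(t)$. A policy is fair if all $C_i\ge0$. Since the battery is finite, $\sum_iC_i=0$, so a fair policy has all $C_i=0$.

Let $\mathrm{LLR}_o$ be the least LLR of a fair policy and $\mathrm{LLR}_e$ the least LLR of any policy. Then $\mathrm{PoF}=\mathrm{LLR}_o/\mathrm{LLR}_e$, with $0/0=1$.

The overflow and the shortfall in a slot are
$$O=(B+Z-b)^+\le Z^+,\qquad \Lambda=(B+Z)^-\le Z^-.$$
The *efficient*, or greedy, policies of [1, conditions E1–E3] refuse exactly $O$ units of surplus and deny exactly $\Lambda$ units of demand. They attain $\mathrm{LLR}_e$. They all produce the same battery trajectory, with increment
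$$D=Z-O+\Lambda. \tag{1}$$
Let $F_e\le0$ be the maximum of $\min_iC_i$ over these policies. If $F_e=0$, then $\mathrm{PoF}=1$.

Expectations without a time index refer to the Cesàro limit of the law of $(Y(t),B(t))$ under efficient operation. Under this limit, $X$ has law $\nu$, $\mathbb ED=0$ and $\mathbb E\Lambda=\mathrm{LLR}_e$.

## III. Fairness of Efficient Policies

In this section, we express $F_e$ through coalitions and then bound it using the one-slot law. Define
$$v(T)=\mathbb E\big[Z_T-(O-G_U)^++\min(H_T,\Lambda)\big].$$
Note that $v([n])=\mathbb ED=0$.

**Proposition 3.1.** *We have $F_e=\min_{T\ne\emptyset}v(T)/|T|$. This value is attained by drawing a priority list independently in each slot from a fixed distribution.*

*Proof.* An efficient action refuses at least $(O-G_U)^+$ units from $T$ and denies it at most $\min(H_T,\Lambda)$ units. Hence $\sum_{i\in T}C_i\le v(T)$, which gives the upper bound.

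Given a list $\sigma$ of the users, refuse surplus starting from the bottom and deny demand starting from the top. The resulting contributions $C^\sigma$ attain $v(T_j)$ simultaneously for all $j$, where $T_j$ consists of the top $j$ users.

Let $p$ be a probability vector on $[n]$, and let $\sigma$ sort it as $p_{(1)}\ge\dots\ge p_{(n)}$. With $p_{(n+1)}=0$,
$$\sum_ip_iC_i^\sigma=\sum_{j=1}^n j\,(p_{(j)}-p_{(j+1)})\frac{v(T_j)}j\ \ge\ \min_{T\neq\emptyset}\frac{v(T)}{|T|},$$
since the weights $j(p_{(j)}-p_{(j+1)})$ are nonnegative and sum to one. By the minimax theorem, some mixture of the vectors $C^\sigma$ has every coordinate at least this minimum. The battery trajectory does not depend on the lists, so independent draws realize the mixture. ∎

**Lemma 3.1.** *For every $T$ and every $s\in[0,1]$,*
$$v(T)\ge h_U-\mathbb E(G_U-sZ)^+-\mathbb E(\Lambda-H_T)^++s\,\mathbb E\Lambda. \tag{2}$$
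*Moreover,*
$$\mathbb E\min(Z_T,H_U)\le v(T)\le\mathbb E\min(Z_T,H_U)+\mathbb EZ^-. \tag{3}$$

*Proof.* By (1), $Z_T=D+O-\Lambda-G_U+H_U$. Substituting this and using $\mathbb ED=0$ gives
$$v(T)=h_U-\mathbb E(G_U-O)^+-\mathbb E(\Lambda-H_T)^+. \tag{4}$$
We claim that, in every slot,
$$(G_U-O)^+\le(G_U-sZ)^++sD-s\Lambda.$$
If $O>0$, then $\Lambda=0$, $D\ge0$ and $O\ge sO=s(Z-D)$, so the claim holds. If $O=0$, then $D-\Lambda=Z$ and the claim reads $G_U\le(G_U-sZ)^++sZ$. Taking expectations proves (2).

Next, $G_U-Z=H_U-Z_T$, so
$$h_U-\mathbb E(G_U-Z)^+=\mathbb E\min(Z_T,H_U). \tag{5}$$
The lower bound in (3) follows from (2) with $s=1$. The upper bound follows from (4), because $O\le Z^+$ implies $(G_U-O)^+\ge(G_U-Z)^+-Z^-$. ∎

Beyond the one-slot law, the only long-run property used here is $\mathbb ED=0$. This is why our guarantees need no bound on the mixing time.

## IV. Price of Fairness under Arbitrary Time Correlation

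In this section, the users may be dependent. For $\emptyset\ne U\subsetneq[n]$, define
$$\Gamma_U=h_U-\min_{0\le s\le1}\mathbb E(G_U-sZ)^+,\qquad \Gamma=\min_U\Gamma_U.$$
These numbers depend only on $\nu$.

We have $\mathbb E(G_U-sZ)^+=\max_\xi\mathbb E[(G_U-sZ)\xi]$, where $\xi$ ranges over $[0,1]$-valued functions of $X$. By the minimax theorem, $\Gamma_U<0$ if and only if some such $\xi$ satisfies
$$\mathbb E[G_U\xi]>h_U\quad\text{and}\quad\mathbb E[(G_U-Z)\xi]>h_U. \tag{6}$$
Also, $sZ\le Z^+$ and (5) give
$$\Gamma_U\le\mathbb E\min(Z_T,H_U)+\mathbb EZ^-. \tag{7}$$

**Theorem 4.1.** *Let $\nu$ be a one-slot law under which all users are net generative.*

*(i) Suppose $\Gamma>0$. For every background chain with one-slot law $\nu$ and every $b$, we have $\mathrm{PoF}\le h_{[n]}/\Gamma$. Moreover, $\mathrm{PoF}=1$ whenever $\mathrm{LLR}_e\le\Gamma$.*

*(ii) Suppose $\Gamma<0$. There are $c,\theta>0$ such that, for each sufficiently large $b$, some background chain with one-slot law $\nu$ has $\mathrm{PoF}\ge ce^{\theta b}$.*

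*Proof.* (i) By (2), $v(T)\ge\Gamma-\mathrm{LLR}_e$ for every proper nonempty $T$. If $\mathrm{LLR}_e\le\Gamma$, Proposition 3.1 gives $\mathrm{PoF}=1\le h_{[n]}/\Gamma$. Otherwise, use $\mathrm{LLR}_o\le h_{[n]}$, which holds because the policy $A\equiv0$ is fair.

(ii) Choose $U$ and $\xi$ satisfying (6). If $\mathbb E[Z\xi]\le0$, move $\xi$ linearly towards the constant $1$, and stop just after $\mathbb E[Z\xi]$ becomes positive. This does not decrease $\mathbb E[G_U\xi]$, so (6) is preserved. We now have
$$\eta:=\mathbb E[(G_U-Z)\xi]-h_U>0,\qquad 0<\mathbb E[Z\xi]<\mathbb EG_U-h_U<\Delta.$$

Let $J\in\{0,1\}$ satisfy $\mathbb P[J=1\mid X]=\xi(X)$. The last display shows that $\mathbb E[Z\mid J=j]>0$ for both values of $j$. Define a chain $Y=(X,J)$ on the support of this pair as follows. With probability $\rho=\eta/(2b)$, draw the pair afresh. Otherwise, keep $J$ and redraw $X$ from its conditional law given $J$. The chain is irreducible, has positive self-transition probabilities and has one-slot law $\nu$.

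Consider any fair policy. In a given slot, let $\ell$ be the demand it denies and $D$ its battery increment. It refuses $Z-D+\ell$ units in total, and at most $G_U$ units from $U$. Therefore
$$\sum_{i\in U}A_i\ \ge\ Z_U-(1-J)G_U-J(Z-D+\ell)\ \ge\ J(G_U-Z)-H_U+JD-\ell.$$
The left side has long-run average zero. Each maximal run of slots with $J=1$ contributes at least $-b$ to the sum of $JD$. The expected number of runs in $\tau$ slots is at most $1+\rho\tau$. Hence
$$\mathrm{LLR}_o\ge\eta-\rho b=\eta/2.$$

Now choose $\theta>0$, independent of $b$, with $\mathbb E[e^{-\theta Z}\mid J=j]\le1$ for both $j$. Then $e^{-\theta Z(t)}$ has conditional mean at most one given the history through slot $t-1$. Under efficient operation, that history determines $W(t)=b-B(t)$, and
$$e^{\theta W(t+1)}\le e^{\theta(W(t)-Z(t))}+1-\theta e^{\theta b}\Lambda(t).$$
Here the added $1$ covers overflow, while during a shortfall $W(t)-Z(t)=b+\Lambda(t)$. Taking expectations and averaging over time gives $\mathrm{LLR}_e\le e^{-\theta b}/\theta$. The claim follows with $c=\eta\theta/2$. ∎

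For an example, take independent $\pm1$ users who generate with probabilities $0.51$ and $0.95$, as in [1, Fig. 1a]. Let $T$ consist of the former. The right side of (7) is $-0.4645+0.049$, so $\Gamma<0$. Replacing each user by $j$ perfectly correlated copies multiplies this bound by $j$. Thus size alone does not protect a community whose users are dependent.

## V. The Community Size Threshold

Let $\Pi(n,\delta,\kappa)$ be the set of one-slot laws under which $X_1,\dots,X_n$ are independent and, for some $M>0$ and all $i$,
$$|X_i|\le M,\qquad\Delta_i\ge\delta M,\qquad\mathbb EX_i^-\ge\kappa M.$$
Here $\delta,\kappa>0$ and $\delta+2\kappa\le1$. The users need not be identically distributed. Independent Markov users satisfying these bounds are included.

We measure energy in units of $M$, so that $M=1$. For a proper nonempty coalition $T$, write $m=|T|$ and $k=|U|$.

### A. A sufficient size

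Let $S_m$ be a sum of $m$ independent $\pm1$ variables, each of mean $\delta$. For convex nonincreasing $f$,
$$\mathbb Ef(Z_T)\le\mathbb Ef(S_m). \tag{8}$$
To see this, replace one summand at a time, bounding $f$ by its chord.

We also use Hoeffding's inequality [10] and its integral. If $\Sigma$ is a sum of $j$ independent variables in $[-1,1]$, $x>0$ and $a\le\mathbb E\Sigma-x\sqrt j$, then
$$\mathbb P[\Sigma\le a]\le e^{-x^2/2},\qquad\mathbb E(a-\Sigma)^+\le\frac{\sqrt j}{x}e^{-x^2/2}. \tag{9}$$

The next lemma handles large coalitions. Define
$$\Psi(y)=(1-\kappa)\,\mathbb E(y-S_m)^++\kappa\,\mathbb ES_m^-.$$

**Lemma 5.1.** *Let $\nu\in\Pi(n,\delta,\kappa)$. If $\Psi(y)\le\kappa y\,\mathbb P[G_T\ge y]$ for some $y>0$, then $v(T)\ge0$.*

*Proof.* Let $\gamma\in[0,1]$ be a function of $(X_i)_{i\in U}$ with $\mathbb E\gamma\le1-\kappa$. By convexity,
$$(y\gamma-Z_T)^+\le\gamma(y-Z_T)^++(1-\gamma)Z_T^-.$$
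Independence, the inequality $(y-Z_T)^+\ge Z_T^-$ and (8) now give
$$\mathbb E(y\gamma-Z_T)^+\le\Psi(y). \tag{10}$$
Since $G_U+H_U\le k$, we have $\kappa k\le h_U\le\mathbb EG_U\le(1-\kappa)k$. So (10) applies to every convex combination of $G_U/k$ and $H_U/k$.

If $k\ge y$, take $\gamma=H_U/k$. Then $y\gamma\le H_U$, and (3) yields
$$v(T)\ge\mathbb E\min(Z_T,y\gamma)\ge\kappa y-\Psi(y)\ge0.$$

If $k<y$, take $s=k/y$ and $\gamma=((1-s)G_U+sH_U)/k$. Then $G_U-sZ=s(y\gamma-Z_T)$. Also, $\Lambda\le Z^-$ implies
$$(\Lambda-H_T)^+\le(H_U-G_T)^+\le H_U\,\mathbb I\{G_T<y\}.$$
By (2), (10) and independence,
$$v(T)\ge h_U\,\mathbb P[G_T\ge y]-s\Psi(y)\ge s\big(\kappa y\,\mathbb P[G_T\ge y]-\Psi(y)\big)\ge0.\qquad∎$$

Small coalitions rely instead on the demand of the other users. For $u>0$, we have $\min(Z_T,H_U)\ge\min(Z_T,u)-(u-H_U)^+$. So (3) and (8) give
$$v(T)\ge\mathbb E\min(S_m,u)-\mathbb E(u-H_U)^+. \tag{11}$$

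**Theorem 5.1.** *Let $\nu\in\Pi(n,\delta,\kappa)$, where*
$$n\ge\frac{\big(1+\sqrt{2\ln(2/\kappa)}\big)^2}{\delta^2}+\frac3{\delta\kappa}.$$
*Then $F_e=0$ and $\mathrm{PoF}=1$ for every background chain with one-slot law $\nu$ and every battery size.*

*Proof.* By Proposition 3.1, it suffices to show $v(T)\ge0$ for every proper nonempty $T$.

Suppose first that $\delta\sqrt m\ge1+\sqrt{2\ln(2/\kappa)}$, and take $y=\sqrt m$. Applying (9) with $x=\sqrt{2\ln(2/\kappa)}>1$ gives
$$\Psi(y)\le\mathbb E(y-S_m)^+\le\kappa y/2,\qquad\mathbb P[G_T\ge y]\ge\mathbb P[Z_T\ge y]\ge1/2.$$
Hence Lemma 5.1 applies.

Otherwise $k\ge3/(\delta\kappa)$, so $h_U\ge3/\delta$. Put $u=1/(2\delta)$ and $\mu=\delta m$. Since $\operatorname{Var}S_m\le m=2\mu u$, Cauchy–Schwarz gives $\mathbb E|S_m-u|\le\sqrt{\mu^2+u^2}$, as in [11]. Thus
$$\mathbb E\min(S_m,u)\ge\frac{\mu+u-\sqrt{\mu^2+u^2}}2\ge\frac{\mu u}{2(\mu+u)}\ge\frac{\min(\mu,u)}4\ge\frac\delta8.$$
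Independence gives $\mathbb Ee^{-H_U}\le e^{-(1-1/e)h_U}$. Using $x^+\le e^{x-1}$ and $e^{-1/\delta}\le\delta/e$, we obtain
$$\mathbb E(u-H_U)^+\le e^{-1-1.39/\delta}\le\delta e^{-2.39}<\delta/8.$$
Now (11) shows that $v(T)>0$. ∎

### B. The critical size

For $0<\kappa<1/2$, define $z_\kappa$ and $\beta_\kappa$ by
$$Q(z_\kappa)=\frac\kappa{1-\kappa},\qquad\beta_\kappa-L(\beta_\kappa)=\frac{\varphi(z_\kappa)}{Q(z_\kappa)}. \tag{12}$$
The function $\beta-L(\beta)$ is strictly increasing, negative at zero and unbounded above. So $\beta_\kappa$ is unique, positive and continuous in $\kappa$. The standard bounds on Mills' ratio give $\beta_\kappa>z_\kappa$, and $\beta_\kappa^2\sim2\ln(1/\kappa)$ as $\kappa\to0$. For instance, $\beta_{1/4}\approx1.15$. Let
$$N=N(\delta,\kappa)=\max\left\{\frac{\beta_\kappa^2}{\delta^2},\ \frac1{2\pi\delta\kappa}\right\}.$$

**Theorem 5.2.** *For each $\varepsilon\in(0,1/2)$ there is $\delta_0>0$ such that the following hold whenever $0<\delta<\delta_0$ and $0<\kappa\le1/2-\varepsilon$.*

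*(i) If $n\ge(1+\varepsilon)N$, then $F_e=0$ and $\mathrm{PoF}=1$ for every background chain with one-slot law in $\Pi(n,\delta,\kappa)$ and every battery size.*

*(ii) If $2\le n\le(1-\varepsilon)N$, then some $\nu\in\Pi(n,\delta,\kappa)$ on $\{-1,1\}^n$ has $\Gamma<0$. In particular, the supremum of the PoF over battery sizes and background chains with one-slot law $\nu$ is infinite.*

The two terms of $N$ correspond to different obstructions. Under fairness, a user with a large drift must have much of her surplus refused. An efficient policy can refuse it only during overflow, and about $\beta_\kappa^2/\delta^2$ users are needed to guarantee that overflow is frequent enough. Separately, a coalition of about $1/(2\pi\delta^2)$ users with small drifts must repay what it borrows. If the battery stays full, it can do so only by serving the demand of others, which must total about $1/(2\pi\delta)$ per slot.

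Part (ii) uses the regime variable $J$ of Theorem 4.1. The next result holds for every chain with the given one-slot law. In particular, it holds for independent users who are i.i.d. over time.

**Theorem 5.3.** *For each $\varepsilon\in(0,1/2)$ and $K\ge1$ there are $\delta_0,c_0>0$ with the following property. Suppose that $0<\delta<\delta_0$, $0<\kappa\le1/2-\varepsilon$ and $c_0/\delta^2\le n\le(1-\varepsilon)N$. Then there is $\nu\in\Pi(n,\delta,\kappa)$ on $\{-1,1\}^n$ such that every background chain with one-slot law $\nu$ satisfies*
$$F_e<0\ \text{ for every }b,\qquad\mathrm{PoF}\ge\exp\big(\tfrac14\min\{n,\kappa^{-\varepsilon}\}\big)\ \text{ for every }b\le K.$$

When $\delta$ and $\kappa$ are small enough, this range contains $n=\lfloor(1-\varepsilon)N\rfloor$, and the minimum then equals $\kappa^{-\varepsilon}$. In that limit, assuming full independence does not lower the critical size. Theorems 5.2 and 5.3 are proved in the appendices.

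## VI. Concluding Remarks and Future Work

For bounded users who are independent within a slot, with drifts and mean demands bounded below, the conflict found in [1] is confined to communities of bounded size. For small drifts we have located that size asymptotically. Beyond it, a lottery over priority lists is fair and loses no additional load, whatever the battery capacity.

Two questions remain open. Theorem 4.1 does not decide the boundary case $\Gamma=0$. Also, when $\kappa$ is fixed and the users' entire processes are independent, the constant $\beta_\kappa^2$ is sufficient, but we have not shown it to be necessary.

## Appendix A: Communities above the threshold

In both appendices we argue along sequences of parameters with $\delta\to0$. It suffices to show that every such sequence has a subsequence along which the conclusion eventually holds. We therefore pass to subsequences freely. Normalized centered sums have bounded variance, so the central limit theorem also gives convergence of the truncated first moments used below.

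*Proof of Theorem 5.2(i).* Take a sequence of systems and proper nonempty coalitions $T$, with $\kappa$ convergent and $\delta\sqrt m\to\beta\in[0,\infty]$. We show that eventually $v(T)\ge0$.

**Case 1: $m\ge(1+\varepsilon/2)\beta_\kappa^2/\delta^2$.** If $\delta\sqrt m\ge1+\sqrt{2\ln(2/\kappa)}$, the first part of the proof of Theorem 5.1 applies. This inequality eventually holds if $\kappa\to0$, because $\beta_\kappa^2\sim2\ln(1/\kappa)$. It also holds if $\kappa$ has a positive limit and $\beta=\infty$.

So assume that $\kappa\to\bar\kappa>0$ and $\beta_{\bar\kappa}<\beta<\infty$. Put $z=z_{\bar\kappa}$ and $y=(\beta-z)\sqrt m>0$. Since $S_m/\sqrt m$ converges in law to $\beta+V$,
$$\begin{aligned}\frac{\Psi(y)-\kappa y}{\sqrt m}&\to(1-\bar\kappa)L(z)+\bar\kappa L(\beta)-\bar\kappa(\beta-z)\\&=\bar\kappa\left(\frac{\varphi(z)}{Q(z)}-\beta+L(\beta)\right)<0,\end{aligned}$$
by (12). Moreover, $G_T$ has mean at least $\kappa m$ and variance at most $m$, so $\mathbb P[G_T\ge y]\to1$. Lemma 5.1 applies.

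**Case 2: $m<(1+\varepsilon/2)\beta_\kappa^2/\delta^2$.** Here $k\ge\varepsilon N/2$, so $\delta h_U\ge\varepsilon/(4\pi)$. If $\beta<\infty$, we have the stronger bound
$$\liminf\delta h_U\ge\frac{1+\varepsilon}{2\pi}.$$
Indeed, if $\kappa\to0$, then $n\delta^2\to\infty$, so $k\sim n\ge(1+\varepsilon)/(2\pi\delta\kappa)$. If $\kappa$ has a positive limit, then $\delta h_U\ge\varepsilon\kappa\beta_\kappa^2/(2\delta)\to\infty$.

Set $u=w/\delta$, where $w=(1+\varepsilon/2)/(2\pi)$ if $\beta<\infty$, and $w=\varepsilon/(8\pi)$ if $\beta=\infty$. Then $\liminf h_U/u>1$. The multiplicative Chernoff bound for sums of independent $[0,1]$ variables gives a constant $c>0$ with
$$\mathbb E(u-H_U)^+\le u\,\mathbb P[H_U<u]\le ue^{-cu}=o(\delta).$$
By (11), it remains to prove that eventually $\mathbb E\min(S_m,u)\ge\delta/2$.

*Suppose $\beta=0$.* Eventually $\delta m\le u/2$, and so
$$\mathbb E(S_m-u)^+\le\frac{\mathbb E(S_m-\delta m)^4}{(u/2)^3}=O(m^2\delta^3)=o(\delta m).$$
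Thus $\mathbb E\min(S_m,u)=(1-o(1))\delta m\ge\delta/2$.

*Suppose $0<\beta<\infty$.* Then
$$\delta\,\mathbb E\min(S_m,u)\to\mathbb E\min(\beta^2+\beta V,w)=\beta\big(\beta-L(w/\beta-\beta)\big).$$
We claim that this limit is positive. The function $L$ decreases strictly from $\infty$ to $0$ and satisfies $L(-x)=L(x)+x$. It is log-concave, since tail integrals preserve log-concavity and $L$ is the second tail integral of $\varphi$. Let $x$ solve $L(x)=\beta$. Then
$$\beta(\beta+x)=L(x)L(-x)\le L(0)^2=\frac1{2\pi}<w.$$
Hence $w/\beta-\beta>x$, and $L(w/\beta-\beta)<\beta$, as claimed.

*Suppose $\beta=\infty$.* Apply (9) with $x=\delta\sqrt m-w/(\delta\sqrt m)$. This gives $\delta\,\mathbb E(u-S_m)^+\to0$, so $\delta\,\mathbb E\min(S_m,u)\to w>0$.

In every case, eventually $v(T)\ge0$. Proposition 3.1 finishes the proof. ∎

## Appendix B: Communities below the threshold

All our examples use two types of $\pm1$ users, independent within a slot. The coalition $T$ consists of $m$ *weak* users of mean $\delta$. Its complement $U$ consists of $k$ *strong* users, each equal to $-1$ with probability $\kappa$. For $\delta\le2\varepsilon$, this law belongs to $\Pi(n,\delta,\kappa)$. Note that $Z_T$ has the law of $S_m$, and $h_U=\kappa k$.

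*Proof of Theorem 5.3.* Take a sequence with $\delta\to0$, $n\delta^2\to\infty$ and $n\le(1-\varepsilon)N$. These conditions force $\kappa\to0$.

Define $\omega=-\mathbb E\min(Z_T,h_U)$. By independence and Jensen's inequality, $\mathbb E\min(Z_T,H_U+a)\le a-\omega$ for all $a\ge0$. Hence (3) and (7) give
$$v(T)\le\mathbb EZ^--\omega,\qquad\Gamma_U\le\mathbb EZ^--\omega. \tag{13}$$

Consider any policy, and let $\ell$ be the demand it denies in a slot. Then $\sum_{i\in T}A_i$ is at most $Z_T+\ell$, and also at most $H_U+b$. It is therefore at most $\min(Z_T,H_U+b)+\ell$. For a fair policy, averaging over time gives an LLR of at least $\omega-b$. Together with (9), this yields
$$\mathrm{LLR}_o\ge\omega-b,\qquad\mathrm{LLR}_e\le\mathbb EZ^-\le\frac n\Delta e^{-\Delta^2/(2n)}. \tag{14}$$
We now choose $m$ and $k$.

**Case A: $n\le(1-\varepsilon)/(2\pi\delta\kappa)$.** Take $m=\lceil1/(2\pi\delta^2)\rceil=o(n)$. Then $\delta h_U\le(1-\varepsilon)/(2\pi)$, and $\delta Z_T$ converges in law to $1/(2\pi)+V/\sqrt{2\pi}$. Since
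$$\min(Z_T,h_U)\le Z_T\,\mathbb I\{Z_T<\delta m\}+h_U\,\mathbb I\{Z_T\ge\delta m\},$$
we obtain
$$\liminf\delta\omega\ge\frac1{4\pi}-\frac{1-\varepsilon}{4\pi}>0.$$
Thus $\omega\to\infty$. Also $\Delta\ge(1-2\kappa)k\sim n$, so eventually $\mathbb EZ^-\le2e^{-n/3}$.

**Case B: $(1-\varepsilon)/(2\pi\delta\kappa)<n\le(1-\varepsilon)\beta_\kappa^2/\delta^2$.** These two inequalities give
$$\sqrt n=\frac{n\delta}{\delta\sqrt n}\ge\frac{1-\varepsilon}{2\pi\kappa\beta_\kappa}=\kappa^{-1+o(1)}.$$
Take $k=\lceil\sqrt n\,\kappa^{-\varepsilon/2}\rceil=o(n)$. By the Berry–Esseen theorem,
$$\mathbb P[Z_T\le-\sqrt m]\ge Q\left(\frac{1+\delta\sqrt m}{\sqrt{1-\delta^2}}\right)-O(n^{-1/2})\ge\kappa^{1-\varepsilon+o(1)}.$$
In the last step, the argument of $Q$ is at most $(1+o(1))\sqrt{2(1-\varepsilon)\ln(1/\kappa)}$, and the error term is at most $\kappa^{1-o(1)}$. Since $h_U\le2\sqrt n\,\kappa^{1-\varepsilon/2}$,
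$$\omega\ge\mathbb EZ_T^--h_U\ge\sqrt n\,\kappa^{1-\varepsilon+o(1)}\to\infty.$$
Finally, $\Delta\ge(1-2\kappa)k$ and (14) give, eventually, $\mathbb EZ^-\le\sqrt n\exp(-\kappa^{-\varepsilon}/3)$.

In both cases $\mathbb EZ^-=o(\omega)$. So (13) gives $\Gamma<0$, and also $F_e<0$ for every $b$. For $b\le K$, (14) gives $\mathrm{PoF}\ge(\omega-K)/\mathbb EZ^-$. This eventually exceeds $e^{n/4}$ in Case A, and $\exp(\kappa^{-\varepsilon}/4)$ in Case B. ∎

*Proof of Theorem 5.2(ii).* Take a sequence with $\kappa\to\bar\kappa$ and $\delta\sqrt n\to\beta\in[0,\infty]$. If $\beta=\infty$, the preceding proof gives $\Gamma<0$. Otherwise, let user $n$ be the only strong user, so that $m=n-1$ and $h_U=\kappa$. We exhibit a function $\xi$ satisfying (6).

*Suppose $\beta=0$.* Take $\xi=1-\varepsilon\,\mathbb I\{X_n=1,\ Z_T>0\}$. Then $\mathbb E[G_U\xi]\ge(1-\varepsilon)(1-\kappa)>\kappa$, and
$$\mathbb E[(G_U-Z)\xi]=\kappa-\delta m+\varepsilon(1-\kappa)\,\mathbb ES_m^+.$$
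Comparison with the symmetric random walk gives $\mathbb ES_m^+\ge c\sqrt m$ for an absolute constant $c>0$. Since $\delta m=o(\sqrt m)$, the last display eventually exceeds $\kappa$.

*Suppose $0<\beta<\infty$ and $\bar\kappa=0$.* Take $\xi=\mathbb I\{Z_T<0\}$. Then $Z\xi\le0$, while $\mathbb E[G_U\xi]\to Q(\beta)>0$. So (6) eventually holds.

*Suppose $0<\beta<\infty$ and $\bar\kappa>0$.* Eventually $N=\beta_\kappa^2/\delta^2$, so $\beta<\beta_{\bar\kappa}$. For a real number $z$, take
$$\xi=\mathbb I\{X_n=1,\ Z_T\le(\beta-z)\sqrt m\}+\mathbb I\{X_n=-1,\ Z_T<0\}.$$
By the central limit theorem,
$$\mathbb E[G_U\xi]\to(1-\bar\kappa)Q(z),\qquad\frac{\mathbb E[Z\xi]}{\sqrt m}\to(1-\bar\kappa)\big(\beta Q(z)-\varphi(z)\big)-\bar\kappa L(\beta).$$
At $z=z_{\bar\kappa}$, the first limit equals $\bar\kappa$. The second equals $\bar\kappa\big(\beta-L(\beta)-\varphi(z)/Q(z)\big)$, which is negative by (12). For a slightly smaller $z$, the first limit exceeds $\bar\kappa$ and the second remains negative. So (6) eventually holds.

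Thus $\Gamma<0$ in every case, and Theorem 4.1(ii) shows that the PoF is unbounded. ∎
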